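# The Largest Total Rise of Bayes-Optimal Off-Training-Set Learning Curves

Claude

*Autonomous unpublished manuscript*

The expected off-training-set (OTS) error of the Bayes-optimal algorithm can increase with the size of the training set. This paper determines how much increase can accumulate. Take IID examples, zero-one loss on $r$ outputs, an arbitrary prior, and input probabilities within a factor $\kappa$ of one another. Fix $0\le\rho<1$ and $1<\kappa\le\infty$, with $(\rho,\kappa)\ne(0,\infty)$. As $m\to\infty$, the largest possible sum of the increases between sizes $\rho m$ and $m$ is asymptotic to

$$\Big(1-\frac1r\Big)\sqrt{\frac{\ell\,\ln m}{2\pi}},\qquad\text{where}\quad 1-e^{-\ell}=(1-\rho)\Big(1-\frac1\kappa\Big).$$

Over the same range, the optimal algorithm can pass from almost perfect prediction to almost random guessing on the order of $\sqrt{\ln m}$ times, and no more often. The upper and lower constants for this count agree in the limit of complete swings. The extremal examples are noise-free. Their prior and sampling distribution depend on $m$, but stay fixed along the learning curve.

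> "Hills peep o'er hills, and Alps on Alps arise!" Alexander Pope, *An Essay on Criticism*.

## 1 Introduction

The no-free-lunch (NFL) theorems of Wolpert (1996) say that under a uniform prior over targets, every learning algorithm has the expected OTS error of random guessing. Under other priors some algorithms do better. One might expect that once a prior permits good generalization, it goes on permitting it as examples accumulate.

Wolpert (1996, Sections 2 and 4.7) warns against this expectation: even the Bayes-optimal OTS learning curve can go up. How far can that warning be strengthened? Can a learner who knows the correct prior lose nearly all of its advantage, regain it, and lose it again? How often can this happen, and how nonuniform must the sampling distribution be?

This paper answers these questions with a construction and a converse. Section 2 motivates the quantities studied, and Section 3 defines them. Section 4 gives the exact asymptotics of the total rise and bounds the number of large climbs. Section 5 relates the results to the NFL theorems and to IID error. The main proofs are in the appendices.

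The results are worst-case and asymptotic. They identify what can be guaranteed without assumptions on the prior, and make no prediction about typical applications.

The closest earlier work is Wolpert, Knill, and Grossman (1998). They show that the Bayes-optimal OTS curve can increase, relate such increases to the prior and the sampling distribution, and prove that there are none under uniform sampling. To my knowledge, neither the largest accumulated increase nor the number of swings has been determined before. Roos *et al.* (2005) bound the difference between OTS and IID error at a given training set size. Viering and Loog (2021) survey nonmonotone learning curves. Chen *et al.* (2021) design curves with many descents for linear regression, as a function of dimension.

Several tools are borrowed. The variance estimates are standard for the missing mass (see Ben-Hamou *et al.* 2017). The construction uses the sharp erasure threshold of random linear codes (Elias 1955). The sources behind Lemma 4 are given where it is stated.

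## 2 Accumulated Increases in Off-Training-Set Error

There are three reasons to add up the increases of a learning curve.

1. Their sum vanishes exactly when the curve is nonincreasing. It therefore measures the failure of a property that Bayes-optimal IID error always has.
2. The difference between two points of the curve is bounded by the range of the loss. The accumulated increase is not, so it distinguishes one setback from many.
3. The OTS test distribution moves with the training set, as Baxter (1999) stresses. Our upper bounds come from measuring how far it can move in all.

## 3 The Formalism

### 3.1 Learning Problems.

1. The input space $\mathbf X$ is finite or countable, with at least two elements. The output space $\mathbf Y$ has $r\ge2$ elements. The sampling distribution $\pi(x)$ is positive on $\mathbf X$. (In the expression $2\pi$, the symbol is the usual constant.)

2. A target $f$ assigns a distribution over $\mathbf Y$ to each input. It is drawn from a prior $P(f)$. Training inputs are IID from $\pi$, independently of $f$. Training and test outputs are sampled independently from $f$ at their inputs. A *problem* is a triple $(\mathbf X,\pi,P(f))$. It is *noise-free* if its targets are single-valued functions.

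3. The loss $L$ is nonnegative, symmetric, zero on the diagonal, and not identically zero. It is homogeneous in Wolpert's sense: each row of the loss matrix is a rearrangement of every other. A uniformly random guess then costs
$$B=\frac1r\sum_yL(y,y')$$
whatever the true output $y'$ is. For zero-one loss, $B=1-1/r$. Both $\mathbf Y$ and $L$ are fixed throughout.

### 3.2 The Learning Curve.

4. Let $I_t(x)$ indicate that $x$ is absent from the first $t$ training inputs. The missing mass and the OTS test distribution are
$$M_t=\sum_x\pi(x)I_t(x),\qquad p_t(x)=\pi(x)I_t(x)/M_t.$$
If every input has been seen, put $p_t\equiv0$, so that no cost is charged.

5. Let $b_t(x)\in[0,B]$ be the smallest posterior expected loss at $x$ given the first $t$ examples. The Bayes-optimal OTS learning curve is
$$e(t)=E\sum_xp_t(x)b_t(x).$$

6. The *total rise* over a range of sizes is the sum of $[e(t+1)-e(t)]_+$ over consecutive sizes in that range. An *$a$-climb* is a pair $s<t$ with $e(t)-e(s)\ge aB$. Climbs are *disjoint* if their intervals share at most endpoints.

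   Charging a different fixed cost in $[0,B]$ in point (4) would change the total rise by at most $B$.

7. Consider all problems with $\sup\pi/\inf\pi\le\kappa$, where $\kappa=\infty$ means no restriction. Let $R(m)$ be the supremum of their total rise over the sizes in $[\rho m,m]$. Let $N_a(m)$ be the largest number of disjoint $a$-climbs in that range.

8. Call $(\rho,\kappa)$ *admissible* if $0\le\rho<1$, $1<\kappa\le\infty$, and $(\rho,\kappa)\neq(0,\infty)$. For such a pair put
$$c=\frac1{\kappa-1},\qquad \ell=\ln\frac{1+c}{\rho+c}=-\ln\Big[1-(1-\rho)\Big(1-\frac1\kappa\Big)\Big].$$

## 4 The Oscillation Theorems

### 4.1 The Motion of the Test Distribution.

For real $t\ge0$ define

$$Z_t=\sum_x\pi(x)[1-\pi(x)]^t,\qquad g_t(x)=\frac{\pi(x)[1-\pi(x)]^t}{Z_t},\qquad \mu_t=\sum_xg_t(x)\pi(x).$$

At integer $t$ we have $Z_t=EM_t$, and $g_t$ is a deterministic counterpart of $p_t$. Put $\beta_t(x)=E[b_t(x)\mid I_t(x)=1]$. The first three lemmas are proven in Appendix A.

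**Lemma 1.** *Each $\beta_t(x)$ is nonincreasing in $t$, and*

$$\Big|e(t)-\sum_xg_t(x)\beta_t(x)\Big|\le B\sqrt{\mu_t/Z_t}.$$

So when $\mu_t/Z_t$ is small, a substantial climb requires test probability to shift toward harder inputs. Many tiny climbs could still hide in the error term, and the next lemma is used to control them. Write $\hat\mu_t=\sum_xp_t(x)\pi(x)$.

**Lemma 2.** *There are random variables $V_t\ge0$ such that $e(t+1)-e(t)\le B\,EV_t$ and*

$$V_t\le\hat\mu_t,\qquad V_t\le\sum_xp_t(x)[\pi(x)-\hat\mu_t]_++\sum_x\pi(x)p_t(x)^2.$$

Once little mass is missing, the curve has little room left to rise.

**Lemma 3.** *In every problem:*

*(a) The total rise between sizes $s$ and $m$ is at most $B[1+\ln(1+mZ_s)]$.*

*(b) If $\inf\pi>0$, the total rise over all sizes from $s$ on is at most $2B\ln(1+Z_s/\inf\pi)$.*

*(c) If $|\mathbf X|>m$, the total rise up to size $m$ is at most $B\,E\ln(1/M_m)$.*

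The distributions $g_t$ form an exponential family, with statistic $\lambda(x)=-\ln[1-\pi(x)]$. The sharp constant comes from a general fact about such families, proven in Appendix B.

**Lemma 4.** *Let $g_\tau(x)\propto g_0(x)e^{-\tau\lambda(x)}$ be positive probability distributions on a countable set, with $\lambda$ bounded. Put $\nu_\tau=\sum_xg_\tau(x)\lambda(x)$ and $J(s,t)=(t-s)(\nu_s-\nu_t)$. Then for $s<t$,*

$$\sum_x\int_s^t\Big[\frac{d}{d\tau}g_\tau(x)\Big]_+d\tau\ \le\ \sqrt{\frac{J(s,t)}{2\pi}}+3.$$

Here $J(s,t)$ is the sum of the two Kullback–Leibler divergences between $g_s$ and $g_t$. The left side is one less than the sum $\sum_x\max_{s\le\tau\le t} g_\tau(x)$ of Shtarkov (1987).

The factor $1/\sqrt{2\pi}$ is familiar from the asymptotics of that sum for many independent observations from a fixed family (Rissanen 1996; Grünwald and Harremoës 2009). We need it for one observation, uniformly over all families. The proof combines geometric symmetrization of a matrix (Schwenk 1986) with a kernel argument of the kind used for the spread and maximum diversity of metric spaces (Willerton 2015; Leinster and Meckes 2016).

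### 4.2 The Total Rise and the Number of Climbs.

The upper bounds in the next two theorems are proven in Appendix C, and the lower bounds in Appendix D.

**Theorem 1.** *For fixed admissible $(\rho,\kappa)$, as $m\to\infty$,*

$$R(m)=(1+o(1))\,B\sqrt{\frac{\ell\ln m}{2\pi}}.$$

*This is attained asymptotically by noise-free problems with at most $m$ inputs.*

Let $\Theta(h)=\sum_{i\in\mathbb Z}e^{-h^2i^2/2}$, which decreases continuously from $\infty$ to $1$ on $h>0$. For $0<a<1$ define $h_a$ and $j_a$ by

$$\Theta(h_a)=\frac1a,\qquad j_a=2a\ln\frac{1+a}{1-a}.$$

**Theorem 2.** *For fixed admissible $(\rho,\kappa)$ and fixed $0<a<1$, as $m\to\infty$,*

$$\frac1{h_a}-o(1)\ \le\ \frac{N_a(m)}{\sqrt{\ell\ln m}}\ \le\ \frac1{\sqrt{j_a}}+o(1).$$

*The lower bound holds for noise-free problems, with every counted climb starting below $B(1-a)/2$ and ending above $B(1+a)/2$.*

Theorem 2 does not give the exact constant for fixed $a$. However, for $a=1-\varepsilon$ and $\varepsilon\to0$, both $h_a^2$ and $j_a$ equal $2\ln(2/\varepsilon)+o(1)$. At $a=0.99$ the two constants are already about $0.307$ and $0.309$.

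Theorem 1 also governs the entire curve on a finite input space.

**Corollary 1.** *Fix $1<\kappa<\infty$. Among problems with at most $n$ inputs and $\max\pi/\min\pi\le\kappa$, the supremum of the total rise over all training set sizes is*

$$(1+o(1))\,B\sqrt{\frac{\ln\kappa\,\ln n}{2\pi}}\qquad(n\to\infty).$$

**Proof.** For the lower bound use Theorem 1 with $\rho=0$ and $m=n$. For the upper bound use it with $\rho=0$ and $m=\lceil\kappa n\ln(\kappa n)\rceil$. Since $\min\pi\ge1/(\kappa n)$, we have $Z_m\le e^{-m\min\pi}\le\min\pi$. By Lemma 3(b), later sizes add at most $2B\ln2$. QED.

### 4.3 Examples.

**Example 1:** The formula for $\ell$ is symmetric in $\rho$ and $1/\kappa$. One doubling of the training set under unrestricted sampling gives $\ell=\ln2$. So does the whole curve up to size $m$, when input probabilities differ by at most a factor of two. For binary zero-one loss, both have $R(m)\sim\sqrt{\ln2\,\ln m/(8\pi)}$.

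**Example 2:** Under uniform sampling the curve never rises. With $\kappa=1.001$, Theorem 2 gives an unbounded number of nearly complete swings as $m\to\infty$. Thus no fixed tolerance around uniform sampling preserves even approximate monotonicity over all input spaces.

**Example 3:** In the excluded case $(\rho,\kappa)=(0,\infty)$, the order of $R(m)$ is $\ln m$. The upper bound is Lemma 3(a).

For the lower bound, take $\pi(i)=0.99\cdot100^{-i}$ for $i\ge0$. Give even inputs a known output, and odd inputs independent uniform outputs. Consider size $t=10\cdot100^{i-1}$, with $i\ge1$. Some input below $i$ is unseen with probability less than $0.001$, and some input from $i$ on has been seen with probability at most $0.1$. So the test input is $i$ with probability at least $0.89$. Hence $e(t)\ge0.89B$ for odd $i$, and $e(t)\le0.11B$ for even $i$. The leading constant in this case is left open.

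## 5 The Oscillation Theorems, NFL, and IID Error

### 5.1 Approximate NFL Can Come and Go.

Take binary zero-one loss and $a=1-\varepsilon$ in Theorem 2. At the top of each constructed climb, $e(t)>1/2-\varepsilon/4$. No algorithm has expected error above $1-e(t)$, since reversing its guesses would then beat the Bayes-optimal algorithm. So *every* algorithm has expected OTS error within $\varepsilon/4$ of $1/2$. This is the conclusion of Wolpert's Corollary 2, up to $\varepsilon/4$.

At the bottom of each climb, under the same prior, the best algorithm has error below $\varepsilon/4$. Approximate NFL is therefore a property of a problem together with a training set size. It can appear and disappear order $\sqrt{\ln m}$ times within one doubling of that size.

### 5.2 Compatibility with IID Results.

The Bayes-optimal IID curve never rises, because a learner may discard an example and face the same test distribution. In our constructions the swings occur on a part of the input space with vanishing probability, so IID error barely registers them. Lemma 3(c) shows that a small missing mass is needed: if $M_m$ is always at least a positive constant, the total rise is bounded.

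## Appendix A. Proofs of Lemmas 1–3

For $x\ne x'$ we have $E[I_t(x)I_t(x')]=[1-\pi(x)-\pi(x')]^t\le EI_t(x)\,EI_t(x')$. So for nonnegative summable coefficients,

$$\operatorname{Var}\sum_xw(x)I_t(x)\le\sum_xw(x)^2[1-\pi(x)]^t.\tag{A.1}$$

**Proof of Lemma 1.** Conditioned on $I_t(x)=1$, the inputs are IID from $\pi$ conditioned to avoid $x$, and the prior is unchanged. So $\beta_t(x)$ is the Bayes risk at $x$ from $t$ such examples. One more example cannot raise it.

Let $\Phi=\sum_xp_t(x)b_t(x)\in[0,B]$. Then $e(t)=E\Phi$, while $\sum_xg_t(x)\beta_t(x)=E[\Phi M_t]/Z_t$. These differ by at most $B\,E|1-M_t/Z_t|$. By (A.1), $\operatorname{Var}M_t\le\mu_tZ_t$, which gives the bound. QED.

**Proof of Lemma 2.** Let $E_t$ denote expectation given the first $t$ examples. Put $D(q)=E_tp_{t+1}(q)-p_t(q)$ and $V_t=\sum_qD(q)_+$. A learner with $t+1$ examples may ignore the last one, so

$$e(t+1)-e(t)\le E\sum_qD(q)b_t(q)\le B\,EV_t.$$

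If at most one input is unseen, then $V_t=0$. Otherwise $\sum_qD(q)=0$, so $V_t=\sum_q[-D(q)]_+$. Considering the next training input gives

$$-D(q)=p_t(q)\Big[\pi(q)-\sum_{x\ne q}\frac{\pi(x)p_t(x)}{1-p_t(x)}\Big].$$

The inner sum is nonnegative, which yields the first bound. It is also at least $\hat\mu_t-\pi(q)p_t(q)$, which yields the second. QED.

**Proof of Lemma 3.** For $\alpha>0$ put $\Delta_t=\ln(M_t+\alpha)-E_t\ln(M_{t+1}+\alpha)$. Since $-\ln(1-z)\ge z$,

$$\Delta_t\ge\sum_x\frac{\pi(x)^2I_t(x)}{M_t+\alpha}=\frac{\hat\mu_tM_t}{M_t+\alpha}.$$

Telescoping and Jensen's inequality give $\sum_{t\ge s}E\Delta_t\le\ln(1+Z_s/\alpha)$. By Lemma 2, it suffices to bound sums of $E\hat\mu_t$.

For (a), take $\alpha=1/m$. Since $\hat\mu_t\le M_t$, we have $\hat\mu_t\le\Delta_t+1/m$.

For (b), take $\alpha=\inf\pi$. Either $M_t=0$ or $M_t\ge\alpha$, so $\hat\mu_t\le2\Delta_t$.

For (c), $M_m$ is bounded away from zero and we may take $\alpha=0$. Then $\hat\mu_t\le\Delta_t$, and $\sum_{t<m}E\Delta_t=E\ln(1/M_m)$. QED.

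## Appendix B. Proof of Lemma 4

We have $\frac d{d\tau}\ln g_\tau(x)=\nu_\tau-\lambda(x)$. Also $\nu_\tau$ is nonincreasing, since its derivative is minus a variance.

Points with $\lambda(x)\ge\nu_s$ contribute nothing. Points with $\lambda(x)\le\nu_t$ have nondecreasing probabilities, and contribute at most $1$ together. Each remaining probability rises to a peak $v_x=g_{\tau_x}(x)$ at some $\tau_x\in(s,t)$ and then falls, so it contributes at most $v_x$.

Put $U=\sqrt{J(s,t)}$. It suffices to show, for every finite nonempty set $F$ of remaining points, that

$$v:=\sum_{x\in F}v_x\le U/\sqrt{2\pi}+2.\tag{B.1}$$

**A coordinate on $F$.** Let $\omega=\sqrt{(\nu_s-\nu_t)/(t-s)}$ and $u_x=[\omega\tau_x-\lambda(x)/\omega]/2$. These numbers lie in an interval of length $U$. Translate them into $[0,U]$. The inequality $4yz\le(y+z)^2$ gives

$$(\tau_x-\tau_y)[\lambda(y)-\lambda(x)]\le(u_x-u_y)^2.$$

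The $F\times F$ matrix $P_{xy}=g_{\tau_x}(y)$ has row sums at most $1$, and

$$P_{xy}P_{yx}=v_xv_y\,e^{-(\tau_x-\tau_y)[\lambda(y)-\lambda(x)]}\ge v_xv_y\,e^{-(u_x-u_y)^2}.\tag{B.2}$$

**Symmetrization.** Let $S_{xy}=\sqrt{P_{xy}P_{yx}}$. The $S$-weight of a closed walk is the geometric mean of the $P$-weights of the walk and its reverse. By Cauchy–Schwarz,

$$\operatorname{tr}S^{2k}\le\operatorname{tr}P^{2k}\le|F|\qquad\text{for all }k\ge1.$$

Since $S$ is symmetric, its eigenvalues lie in $[-1,1]$. Evaluate its quadratic form at the vector $(\sqrt{v_x})$ and use (B.2). With $\Gamma(u)=e^{-u^2/2}$, we get

$$\sum_{x,y\in F}v_xv_y\Gamma(u_x-u_y)\le v.\tag{B.3}$$

**Comparison with a nearly uniform measure.** The form $\langle\xi,\xi'\rangle=\iint\Gamma(u-u')\,d\xi(u)\,d\xi'(u')$ is positive semidefinite, because $\Gamma$ has a positive Fourier transform. Let $\xi=\sum_xv_x\delta_{u_x}$. Let $\chi=\chi_0+\chi_1$, where $\chi_0$ has density $1/\sqrt{2\pi}$ on $[0,U]$ and $\chi_1=(\delta_0+\delta_U)/2$.

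The standard normal tail satisfies $Q(z)\le\Gamma(z)/2$ for $z\ge0$. So on $[0,U]$,

$$(\Gamma*\chi)(u)=1-Q(u)-Q(U-u)+\tfrac12\Gamma(u)+\tfrac12\Gamma(U-u)\ge1.$$

Hence $\langle\xi,\chi\rangle\ge v$. In addition, $\langle\chi_0,\chi_0\rangle\le U/\sqrt{2\pi}$, $2\langle\chi_0,\chi_1\rangle\le1$, and $\langle\chi_1,\chi_1\rangle\le1$. Cauchy–Schwarz and (B.3) now give

$$v^2\le\langle\xi,\xi\rangle\langle\chi,\chi\rangle\le v\,(U/\sqrt{2\pi}+2).$$

This is (B.1). QED.

## Appendix C. Proof of the Upper Bounds

Take $m$ large. Implied constants may depend on $\rho,\kappa,B$, and $a$, but not on the problem. Write $\|g-g'\|=\sum_x[g(x)-g'(x)]_+$ for total variation distance.

**Step 1: Discarding late sizes.** Put $\alpha=\max(1/m,\inf\pi)$, and

$$A=\kappa\alpha\quad\text{if }\kappa<\infty,\qquad A=\frac{4\ln m}{\rho m}\quad\text{if }\kappa=\infty.$$

Then $1/m\le A=O(\alpha\ln m)$. Call an integer $t\in[\rho m,m]$ *regular* if $Z_t\ge A\ln^2m$. The regular sizes form an initial segment $t_0,\dots,T$ of the range, possibly empty.

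At the first irregular size, $Z_t/\alpha=O(\ln^3m)$. By Lemma 3(a) or (b), the total rise from there to $m$ is $O(\ln\ln m)$. The step from $T$ to $T+1$ adds at most $B$. So the rise outside $[t_0,T]$ is $O(\ln\ln m)$, as is the number of disjoint $a$-climbs not contained in $[t_0,T]$. We may therefore assume $T>t_0$.

Three facts hold for regular $t$. First,

$$\sum_{x:\,\pi(x)>A}\pi(x)[1-\pi(x)]^t\le m^{-4}.\tag{C.1}$$

The sum is empty if $\kappa<\infty$, and is at most $e^{-At}$ otherwise. Second, since $A,Z_t\ge1/m$, (C.1) implies

$$\sum_x\pi(x)^j[1-\pi(x)]^t\le2A^{j-1}Z_t\qquad(j=2,3,4).\tag{C.2}$$

Third,

$$TA=O(\ln m).\tag{C.3}$$

This is immediate if $\kappa=\infty$ or $\alpha=1/m$. Otherwise it follows from $1/m\le Z_T\le e^{-\alpha T}$.

**Step 2: Replacing $p_t$ by $g_t$.** We claim that for regular $t$,

$$EV_t\le\|g_t-g_{t+1}\|+O(A/\ln m).\tag{C.4}$$

Suppress the subscript $t$, and write $p(\psi)$ and $g(\psi)$ for averages of a function $\psi$. By (A.1) and (C.2), $\operatorname{Var}M\le2AZ$. So the event $M<Z/2$ has probability at most $8A/Z$. Since

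$$V\le\hat\mu\le A+\sum_{x:\,\pi(x)>A}\pi(x)I(x),$$

that event contributes at most $8A^2/Z+m^{-4}=O(A/\ln m)$ to $EV$.

Now work on the event $M\ge Z/2$. For a deterministic $\psi$ with $0\le\psi(x)\le\pi(x)$, put $M_\psi=\sum_x\pi(x)\psi(x)I(x)$. Then $EM_\psi=g(\psi)Z$, $\operatorname{Var}M_\psi\le2A^3Z$, and $g(\psi)\le2A$. On our event,

$$|p(\psi)-g(\psi)|\le\frac2Z\Big(|M_\psi-EM_\psi|+g(\psi)|M-Z|\Big).$$

The right side has expectation $O(A\sqrt{A/Z})=O(A/\ln m)$.

Apply this to $\psi=\pi$ and to $\psi=(\pi-\mu)_+$. Lemma 2 gives, on the same event,

$$V\le p\big((\pi-\mu)_+\big)+|\hat\mu-\mu|+\frac4{Z^2}\sum_x\pi(x)^3I(x).$$

The last term has expectation at most $8A^2/Z$. Altogether, $EV\le g((\pi-\mu)_+)+O(A/\ln m)$. Finally,

$$g_t(x)-g_{t+1}(x)=g_t(x)\frac{\pi(x)-\mu}{1-\mu},$$

so $g((\pi-\mu)_+)\le\|g_t-g_{t+1}\|$. This proves (C.4).

**Step 3: The divergence available.** Take $\lambda(x)=-\ln[1-\pi(x)]$, with $\nu$ and $J$ as in Lemma 4. Since $\nu_t=-\frac{d}{dt}\ln Z_t$ and $Z_0=1$,

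$$T\nu_T\le\int_0^T\nu_t\,dt=-\ln Z_T\le\ln m.$$

Integration by parts gives

$$\int_0^T(t+cT)(-\nu'_t)\,dt=-\ln Z_T+T[c(\nu_0-\nu_T)-\nu_T].$$

If $\kappa=\infty$, then $c=0$ and the last term is nonpositive. If $\kappa<\infty$, then $\max\pi\le A\le1/\ln^2m$. Hence $\nu_0/\nu_T\le\max\lambda/\min\lambda\le\kappa/(1-A)$. As $c(\kappa-1)=1$, the last term is at most $O(A)\,T\nu_T=o(1)$. In both cases,

$$\int_0^T(t+cT)(-\nu'_t)\,dt\le1+\ln m.\tag{C.5}$$

Also $t_0\ge\rho T$, so

$$\int_{t_0}^T\frac{dt}{t+cT}\le\ell.\tag{C.6}$$

Fix $0<\delta<1$. Divide the real interval $[t_0,T]$ into at most $1+\ell/\delta$ blocks, on each of which $t+cT$ varies by a factor at most $e^\delta$. For $[s,t]$ inside a block,

$$J(s,t)\le e^\delta\int_s^t\frac{d\tau}{\tau+cT}\ \int_s^t(\tau+cT)(-\nu'_\tau)\,d\tau.$$

Consider any nonoverlapping intervals $[s_i,t_i]$, each inside a block. Cauchy–Schwarz, (C.5), and (C.6) give

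$$\sum_i\sqrt{J(s_i,t_i)}\le e^{\delta/2}\sqrt{\ell(1+\ln m)}.\tag{C.7}$$

**Step 4: The upper bound in Theorem 1.** By Lemma 2, (C.3), and (C.4), the rise on $[t_0,T]$ is at most

$$B\sum_{t=t_0}^{T-1}\|g_{t+1}-g_t\|+O(1)\le B\sum_x\int_{t_0}^T\Big[\frac d{d\tau}g_\tau(x)\Big]_+d\tau+O(1).$$

Apply Lemma 4 to each block, and then (C.7). Including Step 1,

$$R(m)\le Be^{\delta/2}\sqrt{\frac{\ell(1+\ln m)}{2\pi}}+O(1/\delta+\ln\ln m).$$

Let $m\to\infty$ and then $\delta\to0$.

**Step 5: The upper bound in Theorem 2.** At regular sizes the error in Lemma 1 is $O(1/\ln m)$. Since $0\le\beta_t\le\beta_s\le B$, an $a$-climb $(s,t)$ inside $[t_0,T]$ has

$$v:=\|g_t-g_s\|\ge a-O(1/\ln m).$$

We use a known bound on $J$ in terms of $v$ (see Gilardoni 2006), with its short proof. The set where $g_t>g_s$ has probabilities $u$ and $u+v$ under $g_s$ and $g_t$, for some $u$. The data processing inequality gives

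$$J(s,t)\ge v\int_u^{u+v}\frac{dz}{z(1-z)}\ge2v\ln\frac{1+v}{1-v}\ge j_a-o(1).$$

The middle step holds because the integral is smallest when its range is centered at $1/2$.

At most $\ell/\delta$ disjoint climbs cross a boundary between blocks. Applying (C.7) to the others, and including Step 1,

$$N_a(m)\le e^{\delta/2}\sqrt{\frac{\ell(1+\ln m)}{j_a-o(1)}}+O(1/\delta+\ln\ln m).$$

Again let $m\to\infty$ and then $\delta\to0$. QED.

## Appendix D. Proof of the Lower Bounds

The inputs will be divided into groups that take turns being the most likely to be tested. The prior makes each group unpredictable until its turn and predictable immediately afterward.

Fix $h>0$ and $0<\eta<1$, and take $m$ large. All $o(1)$ terms are uniform over the groups concerned.

**Step 1: The sampling distribution.** Put

$$k=\frac{(1-\eta)\ln m}{\ell},\qquad K=\Big\lfloor\frac{\ell\sqrt k}h\Big\rfloor-1,\qquad\sigma_j=(\rho+c)e^{jh/\sqrt k},\qquad\tau_j=m(\sigma_j-c).$$

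Then $\rho m=\tau_0<\tau_1<\dots<\tau_K<m$. Each gap in this list is at least a constant times $m/\sqrt k$. For $\sigma_0\le\sigma\le1+c$ define

$$\theta(\sigma)=\frac k\sigma-\frac{k\rho}{\sigma_0},\qquad W(\sigma)=\sigma^{-k}e^{-c\theta(\sigma)}.$$

The function $\theta$ is decreasing, and substitution shows that

$$(1+c)\,\theta(1+c)=c\,\theta(\sigma_0).\tag{D.1}$$

Since $c/(1+c)=1/\kappa$, the numbers $\theta_j=\theta(\sigma_j)$, $1\le j\le K$, are within a factor $\kappa$ of one another. They are $O(k)$. They are also at least $1$, because $\theta_K-\theta(1+c)\ge h\sqrt k/(1+c)$.

Let $w_j=W(\sigma_j)/\sum_{i=1}^KW(\sigma_i)$. We claim that

$$w_je^{-\theta_j\tau_j/m}\ge m^{\eta-1}/K.\tag{D.2}$$

First, $(\ln W)'=-k(\sigma-c)/\sigma^2\le0$, so the denominator of $w_j$ is at most $KW(\sigma_0)$. Second, the function

$$W(\sigma)e^{-(\sigma-c)\theta(\sigma)}=\sigma^{-k}e^{-\sigma\theta(\sigma)}$$

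has logarithmic derivative $-\theta(\sigma)\le0$. By (D.1), its value at $1+c$ is $W(\sigma_0)e^{-k\ell}=W(\sigma_0)m^{\eta-1}$. This proves (D.2).

Let $\mathbf X$ be the disjoint union of groups $G_1,\dots,G_K$, where $G_j$ has $n_j=\lfloor mw_j/\theta_j\rfloor$ inputs. Give each input in $G_j$ the probability

$$\pi_j=\frac{\theta_j}{m\zeta},\qquad\zeta=\sum_j\frac{n_j\theta_j}m=1-O(Kk/m)\le1.$$

Then $|\mathbf X|\le m$ and $\max\pi/\min\pi\le\kappa$. By (D.2), every $n_j$ tends to infinity. Uniformly for $0\le t\le m$,

$$n_j\pi_j(1-\pi_j)^t=(1+o(1))\,w_je^{-\theta_jt/m}.\tag{D.3}$$

**Step 2: The test distribution near $\tau_j$.** Put

$$t_j^-=\lfloor\tau_j\rfloor,\qquad t_j^+=t_j^-+\lceil m^{1-\eta/4}\rceil.$$

These sizes lie in $[\rho m,m]$, and $t_j^+<t_{j+1}^-$. At $t=t_j^\pm$, every $\theta_i|t-\tau_j|/m$ is $o(1)$. So (D.3) gives

$$\frac{g_t(G_{j+i})}{g_t(G_j)}=(1+o(1))\exp\{-k(z-1+e^{-z})\},\qquad z=\frac{ih}{\sqrt k}.$$

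For fixed $i$, the quantity $k(z-1+e^{-z})$ tends to $h^2i^2/2$. It is convex in $i$ and vanishes at $0$, so for large $m$ it is at least $h^2|i|/4$ for every integer $i$.

Call $j$ *interior* if $\sqrt K\le j\le K-\sqrt K$. By dominated convergence, uniformly over interior $j$ and $t=t_j^\pm$,

$$\sum_{i\in\mathbb Z}\Big|g_t(G_{j+i})-\frac{e^{-h^2i^2/2}}{\Theta(h)}\Big|=o(1),\tag{D.4}$$

where nonexistent groups have probability zero.

Moreover, (D.2) and (D.3) give $\mu_t/Z_t=O(kKm^{-\eta})$ at these sizes. So the error in Lemma 1 is $o(1)$ there, whatever the prior.

**Step 3: The prior.** Identify $\mathbf Y$ with a product of prime fields, one for each prime factor of $r$, counted with multiplicity. For each group $G_j$ and each field we will choose a $z_j\times n_j$ matrix over that field. The corresponding coordinates of the outputs on $G_j$ form a uniformly random vector in its kernel. These vectors are independent across groups and fields. The resulting prior is noise-free.

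To choose $z_j$, fix $x\in G_j$ and draw inputs from $\pi$ conditioned to avoid $x$. Let $U^\pm$ count the unseen members of $G_j\setminus\{x\}$ at size $t_j^\pm$. Their means are

$$u^\pm=(n_j-1)\Big(1-\frac{\pi_j}{1-\pi_j}\Big)^{t_j^\pm},$$

and their variances are at most $u^-$ by (A.1). From (D.2) we get $u^-\ge m^{\eta-o(1)}$. Since $\pi_j\ge1/m$,

$$u^--u^+\ge4\gamma,\qquad\text{where }\gamma=u^-m^{-\eta/4}/8.$$

Both $\gamma$ and $\gamma^2/u^-$ tend to infinity. Take $z_j=\lceil(u^-+u^+)/2\rceil$. By Chebyshev's inequality, with probability $1-o(1)$,

$$U^-\ge z_j+\gamma,\qquad U^++1\le z_j-\gamma.\tag{D.5}$$

For the moment, choose the matrices uniformly at random and reveal them to the learner. Over a finite field, a uniform matrix whose two dimensions differ by at least $\gamma$ has full rank with probability at least $1-2^{-\gamma}$. This follows from a union bound over linear dependencies. With (D.5), it shows that the following hold in all the fields with probability $1-o(1)$.

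1. At size $t_j^-$, the columns of the unseen inputs other than $x$ have rank $z_j$. So some kernel vector is $1$ at $x$ and $0$ on all seen inputs. Adding its multiples shows that the output at $x$ is uniform given the data. Its Bayes risk is $B$.
2. At size $t_j^+$, the columns of all unseen inputs, including $x$, are independent. So the data determine the output at $x$. Its Bayes risk is $0$.

Let $\bar\beta_t(j)$ be the average of $\beta_t(x)$ over $G_j$. It depends only on the matrices of that group. We have shown that $\bar\beta_{t_j^-}(j)-\bar\beta_{t_j^+}(j)$ has mean at least $B-o(1)$ over those matrices. For each group, fix matrices attaining at least the mean.

Since $\bar\beta_t(j)$ lies in $[0,B]$ and is nonincreasing in $t$, this single fixed prior satisfies

$$\bar\beta_t(j)=B-o(1)\quad(t\le t_j^-),\qquad\bar\beta_t(j)=o(1)\quad(t\ge t_j^+).\tag{D.6}$$

**Step 4: The learning curve.** The distribution $g_t$ is constant on each group. Combining Lemma 1, (D.4), and (D.6), for every interior $j$,

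$$e(t_j^-)=\frac B2\Big(1+\frac1{\Theta(h)}\Big)+o(1),\qquad e(t_j^+)=\frac B2\Big(1-\frac1{\Theta(h)}\Big)+o(1).$$

For consecutive interior indices, the pairs $(t_j^+,t_{j+1}^-)$ are thus disjoint climbs of height $B/\Theta(h)+o(1)$. Their number is

$$(1-o(1))\frac{\sqrt{(1-\eta)\ell\ln m}}h.$$

For Theorem 2, take $h>h_a$, so that $1/\Theta(h)>a$. Let $m\to\infty$, and then $h\downarrow h_a$ and $\eta\downarrow0$.

For Theorem 1, add the heights of the climbs to get

$$R(m)\ge(1-o(1))\,\frac{B\sqrt{(1-\eta)\ell\ln m}}{h\,\Theta(h)}.$$

Comparison with an integral gives $h\,\Theta(h)\le h+\sqrt{2\pi}$. Let $m\to\infty$, and then $h\downarrow0$ and $\eta\downarrow0$. QED.
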